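# What a wrong generative model is worth: minimax rates for Hybrid Generative-Discriminative models with binary inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels can be saved by a generative model that is wrong about the inputs. The model is Naive Bayes on $d$ binary features, or a bounded-degree Markov random field for each class. Its parameters are bounded, the number of classes is fixed, and its discriminative counterpart is assumed correct. We measure misfit by the tail of the likelihood ratio between the model and the true inputs. For every bound on this tail that allows a fixed positive misfit, we find the minimax excess classification entropy with $n$ labelled and $m$ unlabelled examples. The rate is sharp up to constants whenever it beats the discriminative rate by a large enough constant factor. One hybrid classifier, which is not computationally efficient, attains all these rates.

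In particular, suppose that a fixed fraction of the inputs follows the model and the rest is arbitrary. For large $d$ and $m/d$, the number of labels needed for a small fixed excess is then of order $\sqrt d+d/\log(m/d)$. Without unlabelled data it is at least of order $d$.

## 1 Introduction

Under a margin condition, Naive Bayes approaches its own asymptotic error after $O(\log d)$ examples. Logistic regression has a better limit but may need order $d$ examples [1, 2]. Hybrid Generative-Discriminative (HGD) methods try to reach the better limit with the smaller sample, often with the help of unlabelled data [3, 4, 5].

Bouchard [6] placed these methods in one framework and gave conditions under which a hybrid beats both extremes. The dimension is fixed there, and the guaranteed gain is of order $n^{-2}$. Later asymptotic analyses also fix the dimension [7, 8]. Unlabelled data are known to be very valuable when the generative model is right [9] and potentially harmful when it is wrong [10]. These results do not say how much a wrong model can save in high dimension, or which hybrid obtains the saving.

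Bouchard also proposed a *mixture-type* hybrid, in which the generative model accounts for only a fraction $\lambda$ of the inputs. He expected it to be more robust than the others, but gave no guarantee of this. We compute the minimax rate of this model with an unrestricted outlier distribution, as one case of a formula for general forms of misfit. For fixed $\lambda<1$ and unlimited unlabelled data, the number of labels is of order $\sqrt d$.

The closest technical work is on list-decodable and semi-verified learning [11, 12, 13]. Chen, Compton, Kane and Li [13] approximate the mean of a Gaussian component of weight $\lambda$ by a list whose size does not depend on the dimension. Our covering step adapts to discrete fields their use of likelihood cells, coarse localization and Sudakov minoration. Using unlabelled data to shrink a hypothesis class follows [14].

Choosing from such a list is not enough for classification. The loss is also paid on the outliers, where a small parameter error can be magnified $\sqrt d$ times. Our rates come from balancing the size of the list against the cost of correcting its elements with labels.

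Section 2 defines the models. Section 3 proves an oracle inequality valid for all distributions, and then the matching lower bound. Section 4 derives label complexities and compares the result with the hybrids of [3] and [5].

## 2 Hybrid Generative-Discriminative models

Inputs are $x\in\{-1,1\}^d$ and classes are $c\in\{1,\dots,K\}$, with $K\ge2$. Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,d\}$ containing all singletons. Each member has at most $D$ elements, and each variable lies in at most $D$ members. Put $x_S=\prod_{j\in S}x_j$ and $\phi(x)=(x_S)_{S\in\mathcal S}\in\mathbb R^p$, so that $d\le p\le Dd$. The generative model is
$$\mathbf P(x,c|\theta)=\pi_cP_{u_c}(x),\qquad P_u(x)=\frac{e^{u\cdot\phi(x)}}{Z(u)},\qquad u_c\in[-B,B]^p,\quad \pi_c\ge\rho,$$
where $B\ge1$ and $0<\rho\le1/(2K)$. The case $D=1$ is Naive Bayes, with the boundedness assumptions of [1, 2].

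The conditional $\mathbf P(c|x,\theta)$ is a multinomial logistic regression with scores $u_c\cdot\phi(x)+b_c$, where $b_c=\log\pi_c-\log Z(u_c)=O(d)$.

We observe $n\ge1$ independent examples from a distribution $\mathbf P^*$, and $m$ further independent inputs from its marginal $Q$. The value $m=\infty$ means that $Q$ is known. Put
$$M=\log(e+m/d).$$
As in [6], the loss of a classifier $f$ is the classification entropy $C(f)=\mathbb E[-\log f(c|x)]$. We write $C(\theta)$ for the loss of $\mathbf P(c|x,\theta)$.

**Definition 1** The *misfit profile* of $\theta$ is the nondecreasing function
$$\Delta_\theta(\ell)=\min\Big\{a\ge0:\ \sum_x\big(\mathbf P(x|\theta)-e^aQ(x)\big)_+\le e^{-\ell}\Big\},\qquad \ell\ge1,$$
with $\min\emptyset=\infty$.

Thus, after a mass $e^{-\ell}$ is removed from the model, the remainder scaled by $e^{-\Delta_\theta(\ell)}$ fits under $Q$. In differential privacy this quantity is known as the approximate max-divergence.

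**Definition 2** Fix $a_0>0$ and let $\Delta:[1,\infty)\to[a_0,\infty)$ be nondecreasing. The *HGD class* $\mathcal H(\Delta)$ consists of the distributions $\mathbf P^*$ for which some $\theta$ satisfies $\mathbf P^*(c|x)=\mathbf P(c|x,\theta)$ and $\Delta_\theta\le\Delta$. Its minimax risk is
$$R(n,m)=\inf_f\ \sup_{\mathbf P^*\in\mathcal H(\Delta)}\ \mathbb E\,C(f)-C(\theta),$$
where $f$ ranges over all learning rules.

**The mixture-type model** For the constant profile $\Delta=\log(1/\lambda)$, the constraint on the inputs is $Q\ge\lambda\mathbf P(\cdot|\theta)$. The class then consists exactly of the distributions
$$\mathbf P^*(x,c)=(1-\lambda)\,\mathbf P(c|x,\theta)\,\mathbf U(x)+\lambda\,\mathbf P(x,c|\theta).\tag{1}$$
This is model (4) of [6], with an arbitrary outlier distribution $\mathbf U$.

**Notation** The letter $A$ denotes a large constant that may change from line to line, while $A_1,A_2,\dots$ are fixed. Unless stated otherwise, these constants and those in $\asymp$ and $\gtrsim$ depend only on $K,D,B,\rho,a_0$. With $\mathbb B_1,\mathbb B_2$ the unit balls of the 1-norm and 2-norm, put
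$$\mathcal K_\ell=\mathbb B_1+\ell^{-1/2}\,\mathbb B_2 .$$
The affinity of two distributions is $\sum\sqrt{qq'}$, and $H^2(q,q')$ is one minus the affinity.

## 3 Theoretical results

We first show that few essentially different models can fit under one input distribution. We use the following consequence of two published results.

Let $T$ be a finite set of vectors with $\mathbb E\max_{w\in T}\epsilon\cdot w\le\beta$, where $\epsilon$ is a vector of independent fair signs. The theorem of Bednorz and Latała [15] gives $T\subset A\beta\,\mathbb B_1+T'$, where $T'$ has Gaussian width at most $A\beta$. By Sudakov's inequality [16], for any $\ell>0$ the set $T'$ is covered by at most $e^\ell$ Euclidean balls of radius $A\beta/\sqrt\ell$. Hence:

**(S)** $T$ splits into at most $e^\ell$ parts, in each of which all differences lie in $A\beta\,\mathcal K_\ell$.

**Proposition 1** (*covering*) Let $a\ge1$, $\ell\ge A_1a$ and $L\ge e^\ell$. If $u_1,\dots,u_L\in[-B,B]^p$ satisfy $\sum_x\max_iP_{u_i}(x)\le e^a$, then $u_i-u_j\in A_1a\,\mathcal K_\ell$ for some $i\ne j$.

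**Proof** Colour $\mathcal S$ greedily with $\chi=D^4$ colours so that no member of $\mathcal S$ meets two distinct sets of the same colour. Sets of one colour are then disjoint. Fix a colour and write $x=(y,z)$, where $z$ collects the variables in the sets of that colour.

Under $P_u(\cdot|y)$ the blocks of $z$ are independent. Every configuration of a block has probability at least $\rho'=2^{-D}e^{-2BD^2}$. In the log-probability of block $S$, the monomial $x_S$ has coefficient
$$(\Phi_yu)_S=u_S+\sum_{S'\in\mathcal S,\ S'\supsetneq S}u_{S'}\,y_{S'\setminus S}.$$

Put $\ell'=\ell/(2\chi)$. We claim that for any nonempty index set $I$, there are a value of $y$ and a subset of size at least $e^{-Aa-\ell'}|I|$ on which all differences $\Phi_y(u_i-u_j)$ lie in $Aa\,\mathcal K_{\ell'}$.

*Choice of $y$.* Let $G(y)=\sum_z\max_{i\in I}P_{u_i}(y,z)$, so that $\sum_yG(y)\le e^a$. Call $y$ good for $i$ if $P_{u_i}(y)\ge G(y)/(2e^a)$. The good values have $P_{u_i}$-mass at least $1/2$, hence $G$-mass at least $1/2$. Averaging with weights $G$ gives a $y$ that is good for at least $|I|/(2e^a)$ indices. Keep those. Their conditional laws $q_i=P_{u_i}(\cdot|y)=\bigotimes_Sq_{i,S}$ satisfy
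$$\sum_z\max_iq_i(z)\le2e^a.\tag{2}$$

*Localization.* Put $\delta_{ij}=\sum_SH^2(q_{i,S},q_{j,S})$. Then $\sum_z\min(q_i,q_j)\le e^{-\delta_{ij}}$. Bounding the Kullback-Leibler divergence of each block by its $\chi^2$ divergence also gives $\mathrm{KL}(q_i\|q_j)\le8\delta_{ij}/\rho'$.

Let $J=\lceil2e^a\rceil+1$. If $J$ indices had pairwise $\delta_{ij}\ge2\log J$, then for these indices
$$\sum_z\max_iq_i\ge J-\sum_{i<j}\sum_z\min(q_i,q_j)>J-\tfrac12,$$
contradicting (2). A maximal separated family therefore has fewer than $J$ members. So some index, which we call $0$, satisfies $\mathrm{KL}(q_0\|q_i)\le Aa$ for at least a fraction $1/J$ of the indices. Keep those.

*Reduction to signs.* Write $\log(q_i/q_0)=\sum_Sg_{i,S}-\mathrm{KL}(q_0\|q_i)$, where $g_{i,S}$ depends only on block $S$ and is centred under $q_{0,S}$. Jensen's inequality and (2) give $\mathbb E_{q_0}\max_i\log(q_i/q_0)\le\log(2e^a)$. Hence
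$$\mathbb E_{q_0}\max_i\sum_Sg_{i,S}\le Aa.$$
We can sample $q_0$ by drawing fair signs $\epsilon_S$ and then drawing block $S$ from $q_{0,S}+\epsilon_S\rho'2^{-|S|}x_S$. In this representation,
$$\mathbb E[g_{i,S}\,|\,\epsilon]=\rho'\epsilon_S\,(\Phi_y(u_i-u_0))_S.$$
A second use of Jensen's inequality gives $\mathbb E\max_i\epsilon\cdot\Phi_y(u_i-u_0)\le Aa$. The claim now follows from (S).

Apply the claim to each colour in turn. For $A_1$ large, at least $e^{\ell/2-\chi Aa}>1$ indices survive. Two survivors satisfy $\Phi(u_i-u_j)\in Aa\,\mathcal K_\ell$, where $\Phi$ stacks the maps chosen for the colours.

Finally, $\Phi=I+N$, where $N_{S,S'}\in\{0,\pm1\}$ vanishes unless $S'\supsetneq S$. Thus $N^D=0$, and $N$ has at most $D$ nonzero entries per row and $2^D$ per column. So $\Phi^{-1}=\sum_{k<D}(-N)^k$ is bounded by $A$ in both the 1-norm and the 2-norm. $\square$

**Proposition 2** (*use of unlabelled data*) Let $a,\ell$ be positive integers with $A_2a\le\ell\le M/A_2$. From the unlabelled data one can construct a nonempty list $\mathcal L_{a,\ell}$ of at most $e^\ell$ vectors with the following property. With probability at least $1-e^{-d}$, every $\theta$ with $\Delta_\theta(\ell)\le a$ has $u_c\in\mathcal L_{a,\ell}+A_2a\,\mathcal K_\ell$ for all $c$.

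**Proof** Let $L=\lceil e^\ell\rceil$, and let $\mathcal A$ be the class of intersections of at most $L$ halfspaces in $\phi(x)$. Let $\hat Q$ be the empirical input distribution, or $Q$ if $m=\infty$. Call $u\in[-B,B]^p$ *compatible* if
$$\rho P_u(E)\le e^a\hat Q(E)+2e^{-\ell}\quad\text{for all }E\in\mathcal A.$$

Take any $L$ compatible vectors and partition the inputs by the first index that maximizes $P_{u_i}(x)$. The cells lie in $\mathcal A$, so
$$\sum_x\max_iP_{u_i}(x)\le(e^a+4)/\rho\le e^{Aa}.$$
Let $\mathcal L_{a,\ell}$ be a maximal set of compatible vectors no two of which differ by an element of $A_2a\,\mathcal K_\ell$. Use $\{0\}$ if no vector is compatible. By Proposition 1 the list has fewer than $L$ elements. By maximality, every compatible vector lies in $\mathcal L_{a,\ell}+A_2a\,\mathcal K_\ell$.

The VC dimension of $\mathcal A$ is at most $ApL\log(2L)\le Ade^{2\ell}$ [17]. The VC bound on empirical processes [16] gives, for $A_2$ large,
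$$\mathbb E\sup_{\mathcal A}|Q-\hat Q|\le Ae^\ell\sqrt{d/m}\le e^{-2\ell}/2.$$
By the bounded differences inequality, the supremum exceeds $e^{-2\ell}$ with probability at most $\exp(-me^{-4\ell}/2)\le e^{-d}$. Outside this event,
$$\rho P_{u_c}(E)\le\mathbf P(E|\theta)\le e^aQ(E)+e^{-\ell}\le e^a\hat Q(E)+2e^{-\ell},$$
so each $u_c$ is compatible. $\square$

**The hybrid classifier** The generative model supplies a prior $\mathbf P_0$ on the logistic parameters $(u_c,b_c)_c$, and the labels update it through the conditional likelihood. This resembles the coupling prior of [5], except that we couple to a whole list of compatible models.

Let $\Pi_j$ project on the top $j$ eigenvectors of $\hat\Sigma=\mathbb E_{\hat Q}\phi\phi^T$. The prior has one component for each $(a,\ell)$ allowed in Proposition 2, each integer $s\ge1$ and each $j\in\{-1,0,\dots,p\}$. Its weight is $2^{-a-\ell-s-j-3}$. In this component, independently for each class, $b_c$ is standard Cauchy and
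$$u_c=v+\frac{A_2a}{s}\sum_{i=1}^s\xi_i+g.$$
The three terms are independent:

- $v$ is uniform on $\mathcal L_{a,\ell}$;
- $\{\xi_i\}$ is uniform among multisets of size $s$ drawn from the signed coordinate vectors and $0$;
- $g$ is a centred Gaussian, with covariance $a(\ell nd)^{-1/2}I$ if $j=-1$ and $a^2\Pi_j$ otherwise.

The remaining mass is at least $1/2$. Half of it goes to the zero parameter. The other half goes to a diffuse component with standard Gaussian $u_c$ and Cauchy $b_c$.

The classifier $\hat f$ is the average of the posterior predictive distributions after $0,1,\dots,n$ labelled examples. This is the progressive mixture rule of Barron and Catoni [18]. It requires no choice of tradeoff parameter.

**Theorem 1** (*bias-variance tradeoff*) Let $\mathbf P^*$ be any distribution, let $\theta$ be any parameter, and put $\mathcal E=\mathbb E\,C(\hat f)-C(\theta)$.

(i) $\mathcal E\le A\min\{1,\ d\log(2n)/n\}$.

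(ii) Suppose $n\le d^2$, $a\ge1$, $\Delta_\theta(\ell)\le a$ and $A_3a\le\ell\le\min(M,d)$. Then
$$\mathcal E\le A\left(\frac\ell n+a\sqrt{\frac d{n\ell}}\right).$$

(iii) In addition to the hypotheses of (ii), suppose that $\mathbf P^*(c|x)=\mathbf P(c|x,\theta)$ and that at most $j\le p$ eigenvalues of $\Sigma=\mathbb E_Q\phi\phi^T$ exceed $\kappa\ge1$. If $j=0$ or $m\ge A_3d\log(2d)$, then
$$\mathcal E\le A\left(\frac{\ell+j\log(2d)}n+\frac{\kappa a^2}\ell+a\sqrt{\frac{\log(2d)}n}\right).$$

In (ii), the first term is the cost of choosing among $e^\ell$ generative explanations of the inputs. The second is the cost of removing the bias of the best one.

**Proof** Condition on the unlabelled data. The log-losses of $n+1$ successive posterior predictions add up to minus the log marginal likelihood. The variational formula for relative entropy and the convexity of $-\log$ therefore give, for every distribution $\Lambda$ on logistic parameters,
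$$\mathbb E\,C(\hat f)\le\int C\,d\Lambda+\frac{\mathrm{KL}(\Lambda\|\mathbf P_0)}{n+1}.\tag{3}$$
Let $F_\omega(x)\in\mathbb R^K$ be the scores of a parameter $\omega$. The Hessian of the loss in the scores is at most $I$. Hence
$$\int C\,d\Lambda\le C(\theta)+\frac12\int\mathbb E_Q\|F_\omega(x)-F_\theta(x)\|^2\,d\Lambda(\omega),\tag{4}$$
provided that $\Lambda$ has mean $(u_c,b_c)_c$ or that $\mathbf P^*(c|x)=\mathbf P(c|x,\theta)$. In either case the linear term vanishes. Combining (3) and (4) follows [19].

(i) Taking $\Lambda$ to be the point mass at zero bounds (3) by $\log(4K)$, whatever the unlabelled data.

In all other choices of $\Lambda$, each intercept is uniform on an interval of length $n^{-1/2}$ centred at $b_c$. This costs $A\log(2dn)$ in relative entropy and $A/n$ in (4). With weights drawn from $\mathcal N(u_c,I/n)$, the relative entropy to the diffuse component is at most $Ad\log(2n)$, and the error in (4) is at most $Ad/n$.

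(ii) Replace $(a,\ell)$ by $(\lceil a\rceil,\lfloor\ell/A_2\rfloor)$. This changes the bounds by constant factors, and Proposition 2 applies. By the bound $\log(4K)$, its failure event costs at most $Ae^{-d}\le A/n$. Outside that event, write
$$u_c=v+v'+v'',\qquad v\in\mathcal L_{a,\ell},\quad\|v'\|_1\le A_2a,\quad\|v''\|_2\le A_2a/\sqrt\ell .$$

Define $\Lambda$ within the component $(a,\ell,s,-1)$ as follows. Fix $v$. Draw the $\xi_i$ independently with mean $v'/(A_2a)$, as in Maurey's empirical method. Shift the mean of $g$ to $v''$. Then $\Lambda$ has the mean required in (4).

There are $\binom{2p+s}s\le(e(2p+s)/s)^s$ multisets, and their sum contributes variance at most $Aa^2/s$ to each score. With $\sigma^2=a(\ell nd)^{-1/2}$, the Gaussian contributes relative entropy at most $Aa^2/(\ell\sigma^2)$ and variance $\sigma^2p$. Passing from these latent variables to the parameters cannot increase relative entropy. So (3) and (4) give
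$$\mathcal E\le A\left(\tau+\frac{s\log(e+d/s)}n+\frac{a^2}s\right),\qquad\tau=\frac\ell n+a\sqrt{\frac d{n\ell}}.$$
The intercept cost has been absorbed using $\log(2dn)\le As\log(e+d/s)$.

By (i) we may assume $\tau\le1$. Take $s=\lceil a^2/\tau\rceil\le2a^2/\tau$. We have $\tau^3\ge a^2d/n^2$, and $\tau^2\ge a^2/n$ because $\ell\le d$. Since $\log(e+y)\le1+\sqrt y$,
$$\frac{s\log(e+d/s)}n\le\frac sn+\frac{\sqrt{sd}}n\le(2+\sqrt2)\,\tau .$$

(iii) We first show that, outside an event of probability $d^{-2}$, every $w$ with $\Pi_jw=0$ satisfies $w^T\Sigma w\le8\kappa\|w\|^2$. This is immediate for $j=0$. Otherwise, the matrices
$$(\Sigma+I)^{-1/2}(\phi\phi^T+I)(\Sigma+I)^{-1/2}$$
are positive semidefinite, with mean $I$ and norm at most $p+1$. By the matrix Chernoff bound [20], $\frac12(\Sigma+I)\preceq\hat\Sigma+I\preceq2(\Sigma+I)$ except with probability $2pe^{-m/(Ap)}\le d^{-2}$. Comparing eigenvalues gives the assertion.

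Now repeat the construction of (ii) in the component $(a,\ell,s,j)$, with $g\sim\mathcal N(\Pi_jv'',\Pi_j/(np))$. The relative entropy of this Gaussian is at most $A(1+j\log(2d))$, and its variance is at most $1/n$ per score. The omitted vector $(I-\Pi_j)v''$ adds at most $A\kappa a^2/\ell$ in (4). We may assume $a^2\log(2d)\le n$ by (i). The choice $s=\lceil a\sqrt{n/\log(2d)}\rceil$ finishes the proof. $\square$

For the lower bound, the outliers will consist of duplicated features, a classical way to violate Naive Bayes. They magnify parameter differences that are nearly invisible in the input distribution. Hiding a shift by matching densities outside a far tail also appears in work on missing data [21, 22].

**Proposition 3** (*duplicated features*) There is $\gamma>0$, depending only on $a_0$, with the following property. Let $k,h$ be positive integers with $kh\le d$, and let $0<t\le\min\{1,k/(2n)\}$. Take either $\ell_0=k$, or $\ell_0=M<\infty$ with $kh\ge d/2$. If
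$$t\ell/h\le\gamma^2\Delta(\ell)^2\qquad\text{for }1\le\ell\le\ell_0,$$
then $R(n,m)\ge t/A$. The bound remains true if $\mathcal H(\Delta)$ is restricted to $\|\mathbb E_Qxx^T\|\le2h$.

**Proof** *Parameters.* Let $Z_1,\dots,Z_k$ be the sums of $x$ over disjoint blocks of size $h$. Put $\tau=\sqrt{t/k}$. For $\sigma\in\{-1,1\}^k$ define
$$F_\sigma(x)=\frac\tau h\sum_i\sigma_iZ_i.$$
Its coefficient vector has norm $r=\sqrt{t/h}\le1$.

Let $\theta_\sigma$ give class 1 probability $1/2$ and a density proportional to $e^{F_\sigma}$. The other classes share the remaining probability equally, with densities proportional to $e^{-F_\sigma}$. If $\mu$ is the uniform distribution, then
$$\mathbf P(x|\theta_\sigma)=\frac{\cosh F_\sigma(x)}{\cosh(\tau/h)^{kh}}\,\mu(x)\le e^{|F_\sigma(x)|}\mu(x),\qquad 2\mathbf P(1|x,\theta_\sigma)-1=\tanh F_\sigma(x).$$

For $1\le\ell\le\ell_0$ put $y=\Delta(\ell)/2$. If $\gamma\le1/16$, then $y\ge8r\ge8r^2$. Apply $\mathbb E_\mu e^{sF_\sigma}\le e^{s^2r^2/2}$ with $s=y/r^2$ to get
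$$\mathbb E_\mu\big[e^{2F_\sigma};\,F_\sigma>y\big]\le e^{2y-y^2/(2r^2)}\le e^{-y^2/(4r^2)}\le\zeta^\ell,\qquad\zeta=e^{-1/(16\gamma^2)}.\tag{5}$$
The choice of $\gamma$ makes $\zeta$ as small as we need below.

*Inputs.* Let $G_\sigma=\max_{\sigma'}F_{\sigma'}$ in the case $\ell_0=k$, and $G_\sigma=|F_\sigma|$ in the other case. In both cases $G_\sigma\ge|F_\sigma|$, and $G_\sigma$ is a maximum of at most $2^{\ell_0}$ of the forms $F_{\sigma'}$. Let $V$ be $\mu$ conditioned on $x$ being constant on each block. Define
$$q_\sigma=\max\{e^{-a_0/2},\,e^{G_\sigma-\Delta(\ell_0)}\},\qquad Q_\sigma=q_\sigma\mu+\eta V,\qquad\eta=1-\mathbb E_\mu q_\sigma .$$
By symmetry, $\eta$ does not depend on $\sigma$.

Put $X_\sigma=e^{G_\sigma}\mathbf 1\{G_\sigma>\Delta(\ell_0)/2\}$. Then $q_\sigma\le e^{-a_0/2}+X_\sigma$, and (5) gives
$$\mathbb E_\mu X_\sigma\le\mathbb E_\mu X_\sigma^2\le(2\zeta)^{\ell_0}\le2\zeta.$$
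So $\eta\ge(1-e^{-a_0/2})/2$ for small $\zeta$. For a unit vector $w$, the bound $\mathbb E_\mu(w\cdot x)^4\le3$ gives
$$\mathbb E_{Q_\sigma}(w\cdot x)^2\le e^{-a_0/2}+\sqrt{6\zeta}+\eta h\le2h.$$

*Misfit.* For $\ell\ge\ell_0$ we have $\mathbf P(x|\theta_\sigma)\le e^{\Delta(\ell)}Q_\sigma(x)$ everywhere. For $\ell\le\ell_0$ we have $e^{\Delta(\ell)}Q_\sigma\ge e^{\Delta(\ell)/2}\mu$, so by (5) the sum in Definition 1 is at most $2\zeta^\ell\le e^{-\ell}$. Hence $Q_\sigma(x)\mathbf P(c|x,\theta_\sigma)$ belongs to $\mathcal H(\Delta)$.

*Testing.* Let $\sigma,\sigma'$ differ in one coordinate, and write $F,F'$ for their forms. We claim that
$$(n+m)\,H^2(Q_\sigma,Q_{\sigma'})\le1/4.$$
In the case $\ell_0=k$ the input distributions are identical, and the left side is read as zero even for $m=\infty$. In the other case,
$$(\sqrt{q_\sigma}-\sqrt{q_{\sigma'}})^2\le\tfrac14(F-F')^2\max(X_\sigma,X_{\sigma'}).$$
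Also $\mathbb E_\mu(F-F')^4\le48(\tau^2/h)^2$ and $\mathbb E_\mu\max(X_\sigma,X_{\sigma'})^2\le4\zeta^M$. Adding the common measure $\eta V$ only reduces differences of square roots. By Cauchy-Schwarz,
$$H^2(Q_\sigma,Q_{\sigma'})\le2(\tau^2/h)\,\zeta^{M/2}\le4t\,\zeta^{M/2}/d.$$
Since $(n+m)t/d\le1+m/d\le e^M$, the claim holds for small $\zeta$.

At each $x$ we have $|F-F'|\le2\tau$. As $(\log\cosh)''\le1$, the two label distributions have affinity
$$\frac{\cosh((F+F')/2)}{\sqrt{\cosh F\cosh F'}}\ge e^{-\tau^2/2}.$$
The two laws of the whole dataset therefore have affinity at least $1-1/4-n\tau^2/2\ge1/2$. The two error probabilities of any test sum to at least half the squared affinity [23], and so to at least $1/8$.

*Loss.* We conclude by Assouad's argument. Given a classifier $f$, put $g=2f(1|\cdot)-1$. Under $V$, the variables $z_i=Z_i/h$ are independent fair signs. We have $\mathbb E_V[z_i\tanh F_\sigma]=\sigma_i\beta$, where
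$$\beta=\tfrac12\mathbb E[\tanh(W+\tau)-\tanh(W-\tau)],\qquad W=\tau\sum_{i>1}z_i.$$
Since $\mathbb EW^2\le1$, Chebyshev's inequality gives $\beta\ge3\tau/(4\cosh^23)$. By the inequalities of Pinsker and Bessel,
$$C(f)-C(\theta_\sigma)\ge\frac\eta2\,\mathbb E_V(\tanh F_\sigma-g)^2\ge\frac\eta2\sum_i\big(\sigma_i\beta-\mathbb E_V[z_ig]\big)^2 .$$
For uniform $\sigma$, the sign of $\mathbb E_V[z_ig]$ differs from $\sigma_i$ with probability at least $1/16$. The average excess loss is thus at least $\eta k\beta^2/32\ge t/A$. $\square$

We can now state the main result.

**Theorem 2** (*minimax rate under wrong model assumptions*) For any profile $\Delta$ as in Definition 2, put
$$\psi=\inf_{1\le\ell\le M}\left\{\frac\ell n+\Delta(\ell)\sqrt{\frac d{n\ell}}\right\},\qquad\psi_D=\min\Big\{1,\frac dn\Big\}.$$

(i) If $\psi\le\psi_D/A_4$, then $R(n,m)\asymp\psi$.

(ii) Otherwise, $\psi_D/A\le R(n,m)\le A\min\{1,\ d\log(2n)/n\}$.

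Both upper bounds are attained by $\hat f$, which does not depend on $\Delta$. For the mixture-type model (1) with $\Delta=\log(1/\lambda)\ge a_0$,
$$\psi\asymp\left(\frac{\Delta\sqrt d}{n}\right)^{2/3}+\Delta\sqrt{\frac d{n\log(e+m/d)}}.\tag{6}$$

**Proof** For both lower bounds it suffices to show $R\ge T/A$, where $T=\min(\psi,\psi_D)$. Take
$$k=\max\{1,\lfloor nT/2\rfloor\},\qquad h=\lfloor d/k\rfloor,\qquad\ell_0=\min(k,M).$$
Then $nT/4\le k\le d$ and $d/2\le kh\le d$.

If $nT\ge2$, every $\ell\in[1,\ell_0]$ has $\ell/n\le T/2$. The definition of $\psi$ then gives
$$\frac{\Delta(\ell)^2}{\ell}\ge\frac{nT^2}{4d}\ge\frac{T}{4h}.$$
If $nT<2$, then $\ell_0=1$ and $\Delta(1)^2\ge a_0^2T/h$. In both cases Proposition 3 applies with $t=T\min\{1/8,\gamma^2/4,\gamma^2a_0^2\}$.

For the upper bound in (i), choose $\ell$ at which the expression defining $\psi$ is at most $2\psi$. We check the hypotheses of Theorem 1(ii) with $a=\max\{1,\Delta(\ell)\}$, for $A_4$ large.

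- From $\ell/n\le2d/(A_4n)$ we get $\ell\le d$.
- From $\psi_D\le\sqrt{d/n}$ we get $\ell\ge A_4^2\Delta(\ell)^2/4\ge A_3a$.
- From $a_0/\sqrt n\le2\psi\le2d/(A_4n)$ we get $n\le d^2$.

Hence $R\le A\psi$. The upper bound in (ii) is Theorem 1(i).

For constant $\Delta$, the two terms of $\psi$ are equal at $\ell_*=(\Delta^2dn)^{1/3}\ge a_0^{2/3}$. One increases in $\ell$ and the other decreases. So $\ell=\min\{M,\max(1,\ell_*)\}$ is optimal up to constants, which gives (6). $\square$

## 4 Examples

**Number of labels** Let $n^*$ be the smallest $n$ with $R(n,m)\le\varepsilon$, where $\varepsilon>0$ is fixed and sufficiently small. In this section constants may also depend on $\varepsilon$.

**Corollary 1** Put $N=\inf_{1\le\ell\le M}\{\ell+d\Delta(\ell)^2/\ell\}$. Then $n^*\ge\min(N/2,d)$. If $N\le d/A$, then $n^*\asymp N$.

**Proof** If $R\le\varepsilon$, Theorem 2 forces $n\ge d$ or $\psi<1$, and the latter gives $N\le2n$. Conversely, $n\ge yN$ with $y\ge1$ gives $\psi\le2/\sqrt y$. Take $y$ to be a large constant and $n=\lceil yN\rceil\le d$, and apply Theorem 2(i). $\square$

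For the mixture-type model, $N\asymp\Delta\sqrt d+d\Delta^2/M$. So $o(d)$ labels suffice if and only if $\log^2(1/\lambda)=o(\min(d,M))$. The table lists some cases, for large $d$.

| Misfit | Unlabelled data | Order of $n^*$ |
|---|---|---|
| mixture, fixed $\lambda\in(0,1)$ | $m=0$ | at least $d$ |
| mixture, fixed $\lambda\in(0,1)$ | $m/d$ large | $\sqrt d+d/\log(m/d)$ |
| mixture, $a_0\le\log(1/\lambda)=o(\sqrt d)$ | $m=\infty$ | $\sqrt d\,\log(1/\lambda)$ |
| $\Delta(\ell)=\ell^\alpha$, fixed $0\le\alpha<1/2$ | $m=\infty$ | $d^{1/(2-2\alpha)}$ |
| $\Delta(\ell)=\ell^\alpha$, $\alpha\ge1/2$ | $m=\infty$ | at least $d$ |

A good average fit does not give such savings. In the proof of Proposition 3, take $h=1$, $k=d$ and $Q_\sigma=V=\mu$. The testing and loss steps show that the minimax excess is at least $t/A$ for $n\le d/2$, even when $Q$ is known. Here the ratio $\mathbf P(x|\theta_\sigma)/\mu(x)$ is at least $e^{-t/2}$, and its moment of order $s\ge1$ is at most $e^{s^2t/2}$. Every Rényi divergence of finite order, in either direction, is therefore $O(t)$. So on a Kullback-Leibler, $\chi^2$ or total variation neighbourhood of fixed radius, a small enough fixed excess still requires order $d$ labels.

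**Weakly correlated inputs** In the unrestricted mixture model, reaching $O(\sqrt d)$ labels requires $\log(m/d)\gtrsim\sqrt d$. Far less is needed when the second moments are bounded.

**Corollary 2** Consider Naive Bayes and model (1) with fixed $\lambda\in(0,1)$, restricted to $\|\mathbb E_Qxx^T\|\le\kappa$, where $2\le\kappa\le\sqrt d$ and $d$ is large. With constants depending also on $\lambda$:

- if $M\ge A\kappa$, then $n^*\asymp\kappa+\log d$;
- if $M\le\kappa/4$, then $n^*\gtrsim d/M$.

**Proof** The upper bound is Theorem 1(iii) with $j=0$ and $\ell$ a large multiple of $\kappa$.

For the lower bounds, apply Proposition 3 with $t=\min(1,\gamma^2\Delta^2)$ and $n\le k/2$. The choice $k=h=\ell_0=\lfloor\kappa/2\rfloor$ gives $n^*\gtrsim\kappa$. If $M\le\kappa/4$, the choice $h=\lceil M\rceil$, $k=\lfloor d/h\rfloor$ and $\ell_0=M$ gives $n^*\gtrsim d/M$.

Finally, use the same class structure with $F(x)=x_j$ for a uniform index $j$, and $Q=\mu$. The generative marginal is then $\mu$ for every $j$. The functions $\tanh(1)\,x_j$ are orthogonal. By Pinsker's and Markov's inequalities, a rule with small expected excess identifies $j$ with probability at least $1/2$. The inputs carry no information about $j$, and each label carries at most $\log K$. Fano's inequality gives $n^*\gtrsim\log d$. $\square$

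For bounded $\kappa$, the hybrid therefore comes within $\varepsilon$ of the discriminative limit with $O(\log d)$ labels and $O(d)$ unlabelled inputs.

**Interpolation and parameter coupling** The hybrids of [3] and [5] can miss this gain entirely. Take the binary analogue of the simulation model in [6], with $c\in\{-1,1\}$:
$$\mathbf P(x,c|w)=\frac12\prod_j\frac{e^{cw_jx_j}}{2\cosh w_j}.$$
Let the true conditional have $w=e_1$, and let $Q(x)=(1+x_1x_2/2)\mu(x)$. This is model (1) with $\lambda=1/2$ and $\|\mathbb E_Qxx^T\|=3/2$. So $O(\log d)$ labels and $O(d)$ unlabelled inputs suffice for $\hat f$.

Give the competing methods unlimited unlabelled data. Put
$$L_D(w)=\sum_i\log\mathbf P(c_i|x_i,w),\qquad L_X(w)=\sum_i\log\mathbf P(x_i|w),\qquad L_U(w)=\mathbb E_Q\log\mathbf P(x|w),$$
where the sums run over the labelled examples. Interpolation, with a flat or spherical Gaussian prior, maximizes
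$$L_D+\eta L_X+\nu L_U-\omega\|w\|^2/2.$$
Spherical coupling, with otherwise flat priors, maximizes $L_D-\omega\|w-\tilde w\|^2/2$, where $\tilde w$ maximizes $L_U$.

**Proposition 4** In this example, if $1\le n\le d/A$, the following holds with probability at least $1/2$. For all $\eta,\nu,\omega\ge0$, every stationary point $w$ of either objective has $C(w)-C(e_1)\ge1/A$.

**Proof** We use a span argument, as in [24]. Coordinates $3,\dots,d$ of the labelled inputs form a matrix of independent signs. With probability at least $1/2$ its smallest singular value is at least $\sqrt d/2$ [16]. On this event the inputs are linearly independent.

A combination $\sum_i\alpha_ix_i$ has a component of norm at most $\sqrt{2n}\|\alpha\|$ in the plane $E=\mathrm{span}(e_1,e_2)$. Its component orthogonal to $E$ has norm at least $\sqrt d\|\alpha\|/2$, which is larger. So no vector $y$ in the span of the inputs satisfies
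$$\|y-y^\circ\|\le\|y^\circ\|/4\quad\text{for a nonzero }y^\circ\in E.\tag{7}$$

Suppose that a stationary point has $\|w-e_1\|\le1/36$. The gradient $\nabla L_D=\sum_i(c_i-\tanh(w\cdot x_i))\,x_i$ is a nonzero vector of the span. Hence the weights appearing in the objective cannot all vanish.

For interpolation, stationarity puts
$$y(w)=\nu\,\mathbb E_Q[x\tanh(w\cdot x)]-(\nu+\eta n)\tanh w-\omega w$$
in the span, where $\tanh w$ is taken coordinatewise. With $s=\nu+\eta n+\omega>0$, this map is $3s$-Lipschitz. The vector $y^\circ=y(e_1)$ lies in $E$ and satisfies
$$2y^\circ_2-y^\circ_1=(\nu+\eta n)\tanh1+\omega\ge s\tanh1.$$
Hence $\|y^\circ\|\ge s/3$, and (7) holds, a contradiction.

For coupling, $L_U$ is maximal exactly when $\mathbf P(\cdot|\tilde w)=Q$. This means that $\tilde w\in E$ and $\tanh\tilde w_1\tanh\tilde w_2=1/2$, so $|\tilde w_2|\ge1/2$. Stationarity puts $y=w-\tilde w$ in the span. Then (7) holds with $y^\circ=e_1-\tilde w$, again a contradiction.

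Thus every stationary point has $\|w-e_1\|>1/36$. The function $C$ is convex, with minimum at $e_1$ and Hessian $\mathbb E_Q[xx^T/\cosh^2(w\cdot x)]$. For $\|w\|\le2$ and a unit vector $v$, Cauchy-Schwarz and Chebyshev give
$$\mathbb E_\mu[(v\cdot x)^2;\,|w\cdot x|>8]\le\sqrt{3/16}<1/2.$$
Since $Q\ge\mu/2$, the Hessian is at least $I/A$ on that ball. The bound on $C(w)-C(e_1)$ follows. $\square$

Proposition 4 concerns these standard versions of the two methods. It does not cover, for example, priors that favour sparsity.

## 5 Conclusion

For Naive Bayes and bounded-degree fields on binary inputs, with bounded parameters and a correct conditional model, the worst-case value of a wrong generative model is governed by the tail of its likelihood ratio to the true inputs. A good average fit does not reduce the order of the number of labels. Exact agreement with a fixed fraction of the inputs, as in Bouchard's mixture-type model, reduces it to $\sqrt d$ when there are enough unlabelled data. Theorem 2 gives the tradeoff between the two kinds of data.

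Three limitations remain. The classifier is not computationally efficient. The constants are not uniform as the misfit tends to zero. In the regime where the generative model brings no such gain, our bounds differ by a factor $\log(2n)$.
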